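# Turnpikes and a Sharp Threshold for Chaos in Dynamic Minimax Portfolios with Unrestricted Wealth

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether the optimal portfolio in the multi-period minimax model of Yang and Luo settles down as the horizon grows. Returns are independent and identically distributed, wealth may change sign, and the risk weight is fixed strictly above the critical value for boundedness at all horizons. The answer is governed by $\rho$, the least expected absolute gross return of a fully invested portfolio. For nonsingular normal returns, the optimal portfolio converges to a limit that does not depend on the risk weight. If $\rho\ge1$, this limit has minimum variance for its mean, although the risk function ignores correlations. For finitely many scenarios and $\rho\le3$, the set of optimal portfolios is eventually periodic in the horizon, with period at most two. The constant $3$ is sharp: for every $\rho>3$, there is an arbitrage-free three-asset market whose optimal portfolios follow the itineraries of a chaotic tent map. With $\rho$ large enough, every continuous piecewise linear interval map can be realized in this way.

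**Keywords:** minimax risk; portfolio selection; dynamic programming; turnpike; chaos

**MSC:** 91G10; 90C39; 37E05

## 1. Introduction

The mean-variance model of Markowitz [1] measures risk through the full covariance matrix. Konno and Yamazaki [2] replaced variance by absolute deviation and obtained a linear program. Cai et al. [3] charged only for the largest risk carried by a single asset, which gave an explicit solution that involves no covariances. Meng et al. [4] extended this minimax rule to short sales and general deviation measures.

Multi-period versions were developed by Yu et al. [5] and Yu and Wang [6]. Yang and Luo [7] recently treated the multi-period problem with short sales. Their solution is a backward recursion for one scalar coefficient, and it uses only the means and deviations of the individual assets. It presumes that wealth stays positive, although the program being solved contains no such constraint.

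This paper studies that program as it stands and asks the following question. If the market is the same in every period, does today's optimal portfolio settle down as the horizon grows? To our knowledge, this has not been considered for minimax risk. We fix the risk weight strictly above the critical value for boundedness at all horizons, write $\rho$ for the least expected absolute gross return of a fully invested portfolio, and prove three results.

First, the optimal portfolios approach an explicit set that does not depend on the risk weight, under a condition that holds whenever returns have a density (Theorem 1). For nonsingular normal returns with $\rho\ge1$, the limit lies on the Markowitz minimum-variance frontier. Second, in every market with finitely many scenarios and $\rho\le3$, the optimal set is eventually periodic with period at most two (Theorem 2). Third, three assets suffice to reproduce any continuous piecewise linear interval map, and chaos is possible at every $\rho>3$ (Theorem 3 and Corollary 2).

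Several lines of work are related. Portfolio turnpike theorems go back to Mossin [8] and concern expected utility; see Guasoni et al. [9]. In growth theory, Boldrin and Montrucchio [10] showed that any $C^2$ map can be an optimal policy, Nishimura and Yano [11] found chaos in dynamic linear programs, and Mitra [12] obtained an exact discount factor restriction for period three. Theorems 2 and 3 are modeled on those results. There, however, the forward path of the state is chaotic under a fixed policy, whereas here the policy itself varies chaotically with the horizon.

Oscillation with the horizon is known for Markov decision processes [13]. Up to sign, our recursion is a convex monotone system in the sense of Akian et al. [14], who restrict the periods of tangentially stable orbits and note that unstable orbits can have arbitrarily large periods. The device of placing an interval map inside a planar monotone map is also known; see Smith [15]. These results give neither a realization by a market nor the threshold $3$. Finally, value functions with one coefficient for each sign of the state appear in constrained mean-variance theory [16], and $-\log\rho$ is a version of the first-moment control capacity of Ranade and Sahai [17].

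Section 2 states the model and its Bellman recursion. Section 3 presents the results, and Section 4 concludes. The longer proofs are in Appendix A.

We write $e=(1,\dots,1)^T$ and $X_\pm=\max\{0,\pm X\}$, and $f^k$ denotes the $k$-th iterate of $f$. Piecewise linear functions have finitely many pieces. The odd part of a function $F$ is $z\mapsto (F(z)-F(-z))/2$.

## 2. Notation and Problem Formulation

There are $n\ge2$ risky assets. Their return rates in period $t$ form the vector $R_t$, and $G_t=e+R_t$ is the vector of gross returns. Let $r_j=E(R_{t,j})$, and let $G$ denote a generic copy of $G_t$. The following assumption is in force throughout.

**Assumption 1.** The vectors $R_t$ are independent and identically distributed, with nonconstant square-integrable components. Moreover, $r_1<\dots<r_n$, and $G^Tx=0$ almost surely only if $x=0$.

Let $\mathcal D$ be the standard deviation, the absolute deviation, or the lower semi-absolute deviation, the same in every period. With $q_j=\mathcal D(R_{t,j})$, the minimax risk of a position $x$ is

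$$\omega(x)=\max_{1\le j\le n}q_j|x_j|.$$

A strategy consists of integrable positions $x_t$, each a function of $R_1,\dots,R_{t-1}$. Given $V_0>0$, $W_0=0$ and a risk weight $\lambda>0$, problem (8) of [7] reads

$$\begin{aligned}\text{minimize}\quad&E[\lambda W_N-V_N]\\ \text{subject to}\quad&e^Tx_t=V_{t-1},\quad V_t=G_t^Tx_t,\quad W_t=W_{t-1}+\omega(x_t),\quad t=1,\dots,N.\end{aligned}\tag{1}$$

We denote by $\mathcal P_N(\lambda)$ the set of first-period weights $x_1/V_0$ of the optimal strategies.

**Remark 1.** In [7], positivity of wealth is a standing requirement but is not among the constraints of the program. Short positions can violate it, and with nonsingular normal returns every strategy does. All our results concern (1), in which wealth may be negative.

Let $\lambda_\infty$ be the infimum of the weights for which (1) is bounded below for every $N$. Since $E(V_N)-V_0=\sum_tE(r^Tx_t)$, we have

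$$\lambda_\infty\le\sum_{j=1}^n|r_j|/q_j.$$

Let $\Pi=\{\pi:e^T\pi=1\}$, and define

$$\mu(x)=E(G^Tx),\qquad A(x)=E|G^Tx|,\qquad \rho=\min_{\pi\in\Pi}A(\pi)>0.$$

Both $\omega$ and $A$ are norms, and $|\mu|\le A$. The minimum of $\omega$ on $\Pi$ is $\omega_0=(\sum_j1/q_j)^{-1}$, attained at $\pi^0=\omega_0(1/q_1,\dots,1/q_n)^T$.

For real $v$ and $u$, let $J_k(v;u)$ be the infimum of $E[W_k-uV_k]$ over strategies with $V_0=v$. Put

$$\phi(m,s)=\inf_{\pi\in\Pi}\{\omega(\pi)+sA(\pi)-m\mu(\pi)\}.\tag{2}$$

**Lemma 1.**

(1) *If $J_k(\cdot\,;u)$ is finite, then $J_k(v;u)=s_k|v|-m_kv$ with $s_k\ge0$. Here $(m_0,s_0)=(u,0)$. The function $J_{k+1}(\cdot\,;u)$ is finite exactly when $\phi(\pm m_k,s_k)$ are finite, and then*

$$s_{k+1}-m_{k+1}=\phi(m_k,s_k),\qquad s_{k+1}+m_{k+1}=\phi(-m_k,s_k).\tag{3}$$

(2) *Let $\lambda>\lambda_\infty$ and $u=1/\lambda$. Then both infima in (3) are attained on nonempty compact sets, and $\mathcal P_{k+1}(\lambda)$ is the set of minimizers in the first. Moreover, $s_k\ge c(1+\rho+\dots+\rho^{k-1})$ for some $c>0$.*

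**Proof.** The function $J_k(\cdot\,;u)$ is convex, positively homogeneous, and never $+\infty$. Hence it is identically $-\infty$ or has the stated form. In the latter case,

$$J_{k+1}(v;u)=\inf_{e^Tx=v}\{\omega(x)+EJ_k(G^Tx;u)\}.$$

The inequality "$\ge$" follows by conditioning on $R_1$. For "$\le$", continue with $|V_1|$ times a nearly optimal strategy for the initial wealth $\operatorname{sgn}(V_1)$. Taking $v=\pm1$ proves (1).

For (2), fix $u'>u$ with $1/u'>\lambda_\infty$, and put $\tau=u/u'$. Since $J_k$ is concave in its parameter,

$$J_k(v;u)\ge\tau J_k(v;u')+(1-\tau)\beta_k|v|,\qquad\text{where }\beta_k=J_k(\pm1;0)\ge0.\tag{4}$$

The functions minimized in (3) are therefore at least $(1-\tau)\omega(\pi)+\tau J_{k+1}(\pm1;u')$, so they are coercive. This gives attainment, optimal strategies, and the description of $\mathcal P_{k+1}(\lambda)$.

Every strategy satisfies $E|V_t|\ge\rho E|V_{t-1}|$ and $\omega(x_t)\ge\omega_0|V_{t-1}|$. Thus $\beta_k\ge\omega_0\sum_{i<k}\rho^i$. Averaging (4) over $v=\pm1$ gives $s_k\ge(1-\tau)\beta_k$. $\square$

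Whenever $\lambda>\lambda_\infty$ is given, $u$, $u'$ and $\tau$ keep the meaning they have in this proof.

## 3. Long-Horizon Solution

**Definition 1.** If $\rho\ge1$, the *turnpike set* $\mathcal T$ is the set of minimizers of $A$ on $\Pi$. If $\rho<1$, it is the set of minimizers in

$$s^*=\min_{\pi\in\Pi,\ A(\pi)<1}\frac{\omega(\pi)}{1-A(\pi)}.$$

In the second case, $\mathcal T$ is also the set of minimizers of $\omega+s^*A$ on $\Pi$, and the minimum value is $s^*$. In both cases, $\mathcal T$ is nonempty, compact, convex, and independent of $\lambda$.

**Theorem 1.** *Let $\lambda>\lambda_\infty$. If $\rho\ge1$, assume also that $|\mu(\pi)|<\rho$ for every $\pi\in\mathcal T$. Then*

$$\lim_{N\to\infty}\ \max_{\pi\in\mathcal P_N(\lambda)}\operatorname{dist}(\pi,\mathcal T)=0.$$

**Corollary 1.** *Let $\lambda>\lambda_\infty$.*

(1) *If $G$ has a density, the conclusion of Theorem 1 holds.*

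(2) *If $G$ is normal with nonsingular covariance matrix, then $\mathcal T$ is a single portfolio $\pi^*$.*

(3) *If, in addition, $\rho\ge1$, then $\pi^*$ has the least variance among the portfolios with its mean. If moreover the global minimum-variance portfolio $\hat\pi$ has $\mu(\hat\pi)>0$, then $\mu(\pi^*)<\mu(\hat\pi)$.*

**Remark 2.** For $\rho\ge1$, the limit depends on neither $\lambda$ nor $\mathcal D$. In part (3), correlations re-enter a model designed to avoid them, and for $\mu(\hat\pi)>0$ the limit lies on the inefficient branch of the Markowitz frontier. The condition $\rho\ge1$ holds, for example, when the covariance matrix is fixed and all $r_j$ are close enough to a common positive value.

With finitely many scenarios, $\mathcal T$ can contain a segment, and the hypothesis of Theorem 1 can fail. The next theorem allows both possibilities.

**Theorem 2.** *Suppose that $G$ takes finitely many values and that $\lambda>\lambda_\infty$. If $\rho\le3$, or if $\mathcal T$ is a single point, then*

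$$\mathcal P_{N+2}(\lambda)=\mathcal P_N(\lambda)\quad\text{for all sufficiently large }N.$$

In particular, the theorem applies if some asset has a nonnegative gross return and $r_j\le2$.

The constant arises as follows. Suppose that $\rho\ge1$ and that both minima in (3) are attained in $\mathcal T$. Then $\phi(\pm m_k,s_k)=\rho s_k-F(\pm m_k)$, where

$$F(m)=\max_{\pi\in\mathcal T}\{m\mu(\pi)-\omega(\pi)\},\qquad\text{and so}\qquad m_{k+1}=\frac{F(m_k)-F(-m_k)}2.\tag{5}$$

The recursion therefore iterates the odd part of a convex function whose slopes lie in $[-\rho,\rho]$.

**Lemma 2.** *Let $F:\mathbb R\to\mathbb R$ be convex and piecewise linear with slopes in $[-3,3]$. Let $f$ be its odd part, and let $m_{k+1}=f(m_k)$. Then, for all large $k$, the points $m_k$ and $m_{k+2}$ are equal or lie in a common open interval on which $F$ is affine.*

**Proof.** The map $h=|f|$ extends continuously to $[0,\infty]$, and $|m_{k+1}|=h(|m_k|)$. Suppose that $h(x)=y$ and $h(y)=x$ with $x<y$. Then $0<x<y<\infty$. Replacing $F(m)$ by $F(-m)$ if necessary, we may assume that $f(x)=y$.

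The mean slope of $F$ on $[-x,x]$ is $y/x>1$, so convexity gives $F(y)-F(x)>y-x$. Also, $F(-x)-F(-y)\ge-3(y-x)$. Hence

$$f(y)>f(x)+\tfrac12(1-3)(y-x)=x,$$

which is a contradiction.

Coppel's theorem [18] states that every orbit of a continuous self-map of a compact interval converges if the map has no point of least period two. Thus $|m_k|\to\xi\in[0,\infty]$.

If $\xi=\infty$, then $f$ has a constant nonzero sign near $+\infty$. Since $f$ is odd, $m_k$ and $m_{k+2}$ eventually lie in the same unbounded piece of $F$.

If $\xi<\infty$, each of the sequences $\operatorname{sgn}(m_k)$ and $\operatorname{sgn}(|m_k|-\xi)$ is eventually an orbit of a self-map of $\{-1,0,1\}$ that fixes $0$. For the first sequence, this holds because $f(\xi)\ne0$ when $\xi>0$, and $f$ is linear near $0$. For the second, it holds because $h-\xi$ vanishes at $\xi$ and is affine on each side near $\xi$. Both sequences therefore eventually repeat after two steps, which proves the claim. $\square$

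Conversely, every piecewise linear recursion of this type on a symmetric interval is produced by a market.

**Theorem 3.** *Let $-1=z_0<\dots<z_d=1$ and $p_1<\dots<p_d$. Let $F:[-1,1]\to\mathbb R$ be continuous with slope $p_i$ on $[z_{i-1},z_i]$, and suppose that its odd part $f$ maps $[-1,1]$ into itself. Let $\bar\rho>\max\{1,|p_1|,|p_d|\}$.*

*Then there is an arbitrage-free market with three assets, $d+4$ equally likely scenarios, strictly positive gross returns, and $\rho=\bar\rho$, together with distinct portfolios $\pi^1,\dots,\pi^d$, such that the following holds. For each of the three deviation measures, there is a positive $\lambda_0\ge\lambda_\infty$ with*

$$f^{N-2}(\lambda_0/\lambda)\in(z_{i-1},z_i)\quad\Longrightarrow\quad\mathcal P_N(\lambda)=\{\pi^i\}\tag{6}$$

*for all $\lambda>\lambda_0$ and $N\ge2$.*

**Corollary 2.**

(1) *Every continuous piecewise linear self-map of a compact interval is affinely conjugate to the restriction, to an invariant interval, of a map $f$ allowed in Theorem 3.*

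(2) *For every $\bar\rho>3$, there are an arbitrage-free market with three assets, six scenarios, strictly positive gross returns, and $\rho=\bar\rho$, and a nondegenerate interval $\Lambda\subset(\lambda_\infty,\infty)$, with the following property. Outside a countable subset of $\Lambda$, the optimal portfolio is unique for every $N\ge2$, the sequence of these portfolios is not eventually periodic, and different values of $\lambda$ give different sequences.*

**Proof.** For (1), move the interval to $[1/3,2/3]$ and extend the map to an odd, continuous, piecewise linear self-map $f$ of $[-1,1]$. Add $K(|z-\zeta|+|z+\zeta|)$ for each breakpoint $\zeta$ of $f$. For large $K$, the result is convex and has odd part $f$.

For (2), choose $\theta\in(1,\sqrt2\,]$ with $3\theta<\bar\rho$, and apply Theorem 3 to

$$F(z)=\max\{-\theta z,\ 3\theta z-2\theta\}.$$

Then $z_1=1/2$, and $f(z)=-\theta\min\{z,1-z\}$ on $[0,1]$. On $I=[1/(1+\theta),\theta/(1+\theta)]$, the second iterate is the inverted tent map

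$$f^2(z)=\theta-\theta^2/2+\theta^2|z-1/2|.$$

It maps $I$ into itself because $(\theta-1)(2-\theta^2)\ge0$.

Let $\Lambda=\{\lambda:\lambda_0/\lambda\in I\}$, and discard the countably many $\lambda$ whose orbit meets $1/2$. By (6), the optimal portfolio is $\pi^1$ for odd $N\ge3$. For even $N$, it records the side of $1/2$ on which $f^{N-2}(\lambda_0/\lambda)$ lies. The distance between two points of $I$ on the same side is multiplied by $\theta^2$ under $f^2$, so distinct points have distinct records. Only countably many sequences are eventually periodic, and we discard these as well. $\square$

**Example 1.** Chaos also occurs with two assets. In four equally likely scenarios, let their gross returns be

$$(99,\ 33,\ 1,\ 11)\qquad\text{and}\qquad(209,\ 83,\ 51,\ 1).$$

The absolute deviations are $q_1=31.5$ and $q_2=61.5$. The portfolio with mean $\mu$ pays

$$\big(2.2(\mu+9),\ \ \mu-3,\ \ \mu-35,\ \ 0.2(91-\mu)\big).$$

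Hence $A\ge19+\frac12\operatorname{dist}(\mu,[-9,3])$ and $\omega\ge0.63(86-\mu)$, with equality in both for $\mu\in[-9,3]$. For $s\ge6$ and $|z|\le1$, it follows that

$$\phi(1.89z,s)=54.18+19s-1.89\max\{1+3z,\,-3-9z\}.$$

Let $\lambda>\lambda_0=\mu(\pi^0)/1.89\approx28.01$. Then $\pi^0$ is optimal in the first step of (3), so $s_1=\omega_0>20$ and $m_1=1.89\lambda_0/\lambda$. Thereafter $m_k/1.89$ follows the odd map $f$ given by $f(z)=\min\{3z,2-3z\}$ on $[0,1]$. The optimal portfolio is $(1.9,-0.9)$ if $f^{N-2}(\lambda_0/\lambda)<-1/3$, and $(1.66,-0.66)$ if $f^{N-2}(\lambda_0/\lambda)>-1/3$.

Both $[-1,-1/3]$ and $[-1/3,1/3]$ are mapped onto $[-1,1]$, and an orbit that stays in their union avoids $-1/3$ and $-1$. Also, $f$ maps $(1/3,1)$ onto $(-1,1)$. Therefore *every* infinite sequence of these two portfolios is the optimal sequence for $N=3,4,\dots$ at some risk weight.

## 4. Conclusions

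We studied the minimax model with independent and identically distributed returns, unrestricted wealth, and $\lambda>\lambda_\infty$. When returns have a density, the optimal portfolios approach a set that is defined through the joint distribution of returns and does not depend on $\lambda$. With finitely many scenarios, behavior more complicated than period two is possible exactly at the values $\rho>3$. By Theorem 2, such behavior requires both very large returns and a non-unique minimizer of $A$. The boundary case $\lambda=\lambda_\infty$ and the model with an enforced no-bankruptcy constraint are not covered.

## Appendix A

We use a standard fact: if uniformly coercive continuous functions converge locally uniformly, their minimizers approach the set of minimizers of the limit.

Put $M_k=s_k+|m_k|$. Inserting any $\pi\in\Pi$ into both infima in (3) gives

$$s_{k+1}\le\omega(\pi)+A(\pi)s_k,\qquad M_{k+1}\le\omega(\pi)+A(\pi)s_k+|\mu(\pi)|\,|m_k|.\tag{A1}$$

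If $\rho\ge1$ and $\lambda>\lambda_\infty$, then $s_k\to\infty$ by Lemma 1. Moreover,

$$|\mu(\pi)|<\rho\ \text{ for some }\pi\in\mathcal T\quad\Longrightarrow\quad\liminf_{k\to\infty}|m_k|/s_k=0.\tag{A2}$$

Otherwise, (A1) would give $M_{k+1}\le\omega(\pi)+\rho'M_k$ for some $\rho'<\rho$ and all large $k$. This contradicts the lower bound on $s_k$ in Lemma 1.

**Proof of Theorem 1.** *Case $\rho<1$.* Taking $\pi\in\mathcal T$ in (A1) shows that $\limsup M_k\le s^*$, at both parameters $u$ and $u'$. In particular, there is a constant $C$ with $|J_k(v;\cdot)|\le C|v|$ at both parameters and for all $k$.

Consider an optimal $N$-period strategy for $u$ with $V_0=\pm1$. It satisfies

$$(1-\tau)E(W_N)=E[W_N-uV_N]-\tau E[W_N-u'V_N]\le2C.$$

Since $E(W_N)\ge\omega_0\sum_{t<N}E|V_t|$, some $t<N$ has $E|V_t|\le C_1/N$, where $C_1$ does not depend on $N$.

The inequality $\omega(x)+s^*A(x)\ge s^*|e^Tx|$ holds for all $x$. Applied to $x_1,\dots,x_t$, it telescopes to $E(W_t)\ge s^*(1-E|V_t|)$. Hence

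$$J_N(\pm1;u)\ge E(W_t)+EJ_{N-t}(V_t;u)\ge s^*-(s^*+C)C_1/N.$$

Together with the upper bound, this gives $(m_k,s_k)\to(0,s^*)$. The minimizers in (2) therefore approach those of $\omega+s^*A$, which form $\mathcal T$.

*Case $\rho\ge1$.* As $s\to\infty$ and $m/s\to0$, the minimizers of $A-(m/s)\mu+\omega/s$ approach $\mathcal T$. It therefore suffices to show that $m_k/s_k\to0$.

Choose $\bar\mu$ with $\max_{\mathcal T}|\mu|<\bar\mu<\rho$. Choose $\delta>0$ so that $\bar\mu<(1-\delta)\rho$, and so that every minimizer in (2) has $|\mu|\le\bar\mu$ whenever $s\ge1/\delta$ and $|m|\le\delta s$.

Suppose that $(m_k,s_k)$ lies in this region. Inserting the minimizer of each problem in (3) into the other gives $|m_{k+1}|\le\bar\mu|m_k|$. Since $|\mu|\le A$, we also have $s_{k+1}\ge(1-\delta)\rho s_k$. By (A2), the region is visited at arbitrarily late times, and $s_k\ge1/\delta$ for all large $k$. Hence $|m_k|/s_k$ eventually decreases geometrically to zero. $\square$

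**Proof of Corollary 1.** For (1), suppose that $\rho\ge1$ and that $|\mu(\pi)|=A(\pi)$ for some $\pi\in\mathcal T$. Then $G^T\pi$ has constant sign, and it is almost surely nonzero because $G$ has a density. By dominated convergence, $A$ has gradient $\pm(e+r)$ at $\pi$. Minimality on $\Pi$ requires this gradient to be a multiple of $e$, contrary to $r_1<r_2$.

For (2), suppose that $\pi\ne\pi'$ both lie in $\mathcal T$. Then $A$ is affine on the segment joining them, so $(G^T\pi)(G^T\pi')\ge0$ almost surely. This is impossible, because the two factors have a nonsingular joint normal law.

For (3), write $A=E|\mu+\sigma Z|$, where $\sigma$ is the standard deviation of the portfolio and $Z$ is standard normal. This expression has a positive derivative in $\sigma$, which proves the first assertion. Its derivative in $\mu$ is positive for $\mu>0$. Thus, if $\mu(\hat\pi)>0$, every $\pi\ne\hat\pi$ with $\mu(\pi)\ge\mu(\hat\pi)$ has $A(\pi)>A(\hat\pi)$. Finally, $\hat\pi$ itself is not a minimizer, since $\sigma$ is stationary on $\Pi$ at $\hat\pi$ and $\mu$ is not. $\square$

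**Proof of Theorem 2.** Divide $\Pi$ into finitely many polyhedra on each of which $\omega$ and $A$ are affine. None of them contains a line, because $\omega$ is a norm. Let $\mathcal V$ be the finite set of their vertices. The set $\mathcal T$ and each set of minimizers in (3) is the convex hull of the vertices it contains. We distinguish three cases.

*Case 1: $\rho<1$.* We have shown that $(m_k,s_k)\to(0,s^*)$. Hence, for large $k$, all optimal vertices in (3) lie in $\mathcal T$. By (A1) and $s_0=0$, the numbers $\gamma_k=s^*-s_k$ are positive. Put

$$\zeta_k=m_k/\gamma_k,\qquad H(\zeta)=\max_{\mathcal T}(A+\zeta\mu).$$

On $\mathcal T$, the two objectives in (3) equal $s^*-\gamma_k(A\pm\zeta_k\mu)$. Therefore, for large $k$,

$$\zeta_{k+1}=\frac{H(\zeta_k)-H(-\zeta_k)}{H(\zeta_k)+H(-\zeta_k)}.$$

The function $H$ is convex and piecewise linear, and it is $H(0)$-Lipschitz because $|\mu|\le A$. The denominator is thus at least $2H(0)$, and the numerator is at most $2H(0)|\zeta_k|$ in absolute value. So $|\zeta_k|$ is eventually nonincreasing.

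Consequently, either $|\zeta_k|$ is eventually constant, or it eventually stays in an open interval on which $H(\zeta)$ and $H(-\zeta)$ are affine and their difference has constant sign. In both situations, $\zeta_k$ and $\zeta_{k+2}$ are eventually equal or lie in a common open interval on which $H$ is affine. They then have the same maximizers, as required.

*Case 2: $\rho\ge1$ and $\liminf|m_k|/s_k=0$.* Put $L_k=s_k-|m_k|$. Since $\mathcal V$ is finite, there is $\delta>0$ such that all optimal vertices in (3) lie in $\mathcal T$ whenever

$$L_k\ge1/\delta\qquad\text{and}\qquad|m_k|\le\delta L_k.$$

These inequalities hold for some $k$. When they hold, (5) gives $|m_{k+1}|\le\rho|m_k|$ and $L_{k+1}\ge\rho L_k$, so they hold at all later times.

Thus (5) eventually applies, and $\mathcal P_{k+1}(\lambda)$ is the set of maximizers defining $F(m_k)$. If $\mathcal T$ is a single point, this set is constant. If $\rho\le3$, the conclusion follows from Lemma 2.

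*Case 3: $\rho\ge1$ and $\liminf|m_k|/s_k>0$.* By (A2), $|\mu|=\rho$ on $\mathcal T$. Since $\mathcal T$ is convex, $\mu=\varepsilon\rho$ on $\mathcal T$ for a fixed $\varepsilon\in\{-1,1\}$. Define the nonnegative functions

$$a=(A+\varepsilon\mu)/2,\qquad b=(A-\varepsilon\mu)/2.$$

Then $(a,b)=(\rho,0)$ on $\mathcal T$, and $a+b>\rho$ elsewhere on $\Pi$. In the variables $X_k=s_k-\varepsilon^km_k$ and $Y_k=s_k+\varepsilon^km_k$, recursion (3) becomes

$$X_{k+1}=\min_{\mathcal V}(\omega+aX_k+bY_k),\qquad Y_{k+1}=\min_{\mathcal V}(\omega+aY_k+bX_k).\tag{A3}$$

The set $\mathcal P_{k+1}(\lambda)$ comes from the first minimum if $\varepsilon^{k+1}=1$ and from the second otherwise. It suffices to show that both sets of minimizers are eventually constant.

Let $w=\min_{\mathcal T}\omega$. At both parameters $u$ and $u'$,

$$X_{k+1}\le w+\rho X_k,\qquad Y_{k+1}\le w+\rho Y_k,\qquad X_k+Y_k\ge0.\tag{A4}$$

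In particular, $|X_k|+|Y_k|=O(k\rho^k)$.

First, we show that a vertex with $a>\rho$ is optimal only finitely often. For such a vertex, put $B_k=(a-\rho)X_k+bY_k$. At the parameter $u'$, bound $X_{k+1}$ by using this vertex and $Y_{k+1}$ by (A4). This gives $B_{k+1}\le aB_k+C$ for a constant $C$. Hence $B_k\ge-C/(a-1)$ at $u'$, since otherwise $-B_k$ would grow at least like $a^k$. By (4), at the parameter $u$,

$$B_k\ge-\frac{\tau C}{a-1}+(1-\tau)(a+b-\rho)\beta_k\longrightarrow\infty.$$

By (A4), however, optimality in the first minimum requires $\omega+B_k\le w$. The second minimum is treated symmetrically.

Next, take $k$ large and assume, by symmetry, that $X_k\le Y_k$. Then $Y_k\ge s_k$ is large. Every vertex outside $\mathcal T$ with $a\le\rho$ satisfies

$$aX_k+bY_k-\rho X_k\ge(a+b-\rho)Y_k>w.$$

So the first minimum in (A3) is attained exactly at the vertices in $\mathcal T$ with $\omega=w$, and $X_{k+1}=w+\rho X_k$.

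The order $X_k\le Y_k$ persists. Indeed, $Y_{k+1}<X_{k+1}$ would imply $w+\rho X_k>s_{k+1}$, so that $X_k$ is large. Every vertex would then satisfy

$$\omega+aY_k+bX_k\ge\omega+(a+b)X_k\ge w+\rho X_k,$$

which gives $Y_{k+1}\ge X_{k+1}$, a contradiction. Thus the first set of minimizers is eventually constant.

If $\rho=1$, then $Y_k-X_k=2|m_k|$ is eventually nonincreasing, contrary to the hypothesis of this case. Hence $\rho>1$. Put $c=w/(\rho-1)$. Then $X_k=\bar X\rho^k-c$ for some $\bar X$ and all large $k$. By (A4), $(Y_k+c)/\rho^k$ decreases to a finite limit $\bar Y$.

Dividing the second equation in (A3) by $\rho^k$ shows that every vertex that is optimal there infinitely often satisfies $a\bar Y+b\bar X=\rho\bar Y$. Let $\mathcal V'$ be the set of vertices satisfying this equation. For large $k$, the numbers $y_k=Y_k-\bar Y\rho^k$ obey

$$y_{k+1}=\min_{\mathcal V'}(\omega-bc+ay_k),$$

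with the same minimizers as in (A3). The right-hand side is a nondecreasing piecewise linear function of $y_k$. Hence $y_k$ is eventually monotone, and the second set of minimizers is eventually constant. $\square$

**Proof of Theorem 3.** *The market.* Let $\Delta$ be a large number. On $\Pi\subset\mathbb R^3$, use the affine coordinates

$$\nu=\Delta(\pi_1+2\pi_2+3\pi_3),\qquad y=\pi_2.$$

Put $\psi_i(\nu)=z_i\nu-F(z_i)$ and $\psi=\max_{0\le i\le d}\psi_i$. Then $\psi$ is the convex conjugate of $F$, so

$$\psi(\nu)-z\nu\ge-F(z)\qquad(|z|\le1).\tag{A5}$$

Equality holds at $\nu=p_i$ if $z\in[z_{i-1},z_i]$, and only there if $z\in(z_{i-1},z_i)$.

With $\eta=(\bar\rho-\max_i|p_i|)/4$, define affine functions on $\Pi$ by

$$\begin{aligned}\ell_i&=2\big(5-y+\psi_i(\nu)/\Delta\big)\quad(0\le i\le d),&\qquad\ell_{d+1}&=\frac{\nu-\bar\rho}2-\sum_{i=0}^d\ell_i,\\ \ell_{d+2}&=\eta\Big(1-\frac{\nu}{4\Delta}\Big),&\ell_{d+3}&=\frac{\nu+\bar\rho}2-\ell_{d+2}.\end{aligned}$$

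In scenario $i$, which has probability $1/(d+4)$, define $G$ by $G^T\pi=(d+4)\ell_i(\pi)$ for $\pi\in\Pi$. Then $\mu=\sum_i\ell_i=\nu$, so $r_j=j\Delta-1$.

At the $j$-th unit vector, $\nu=j\Delta$ and $y\in\{0,1\}$. For large $\Delta$, the values of $\ell_0,\dots,\ell_d$ and $\ell_{d+2}$ there are positive and bounded, while $\ell_{d+1}$ and $\ell_{d+3}$ equal $j\Delta/2+O(1)$. All gross returns are therefore positive. Moreover, the $j$-th component of $G/\Delta$ tends to $j$ times a fixed nonconstant random variable. For each deviation measure, it follows that

$$q_j/q_2\to j/2,\qquad\omega_0/q_2\to3/11>1/4\qquad(\Delta\to\infty).\tag{A6}$$

The functions $\ell_0,\ell_{d+2},\ell_{d+3}$ are linearly independent, so Assumption 1 holds. The identity $\sum_i\ell_i+(4\Delta/\eta)\ell_{d+2}=4\Delta$ provides strictly positive state prices, so there is no arbitrage.

*The portfolios.* Since $\ell_{d+2}+\ell_{d+3}-\sum_{i\le d+1}\ell_i=\bar\rho$, we have

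$$A=\bar\rho+2\sum_{i\le d+1}(\ell_i)_++2\sum_{i\ge d+2}(\ell_i)_-\ \ge\ \bar\rho+4\big(5-y+\psi(\nu)/\Delta\big)_+.\tag{A7}$$

Let $\pi^i$ have coordinates $\nu=p_i$ and $y=5+\psi(p_i)/\Delta$. At this point, $\ell_0,\dots,\ell_d$ are nonpositive and $O(1/\Delta)$. For large $\Delta$, we also have $\ell_{d+1}<0$, $\ell_{d+2}>0$ and $\ell_{d+3}>0$ there. Thus $A(\pi^i)=\bar\rho$, and $\rho=\bar\rho$. Since $\pi^i\to(-1,5,-3)$, (A6) shows that $\omega=q_2y$ at $\pi^i$ for large $\Delta$.

*The recursion.* Let $s>q_2/4$ and $m=q_2z/\Delta$ with $|z|\le1$. Using $\omega\ge q_2y$ and (A7), and then (A5), we obtain

$$\omega+sA-m\mu\ \ge\ \bar\rho s+5q_2+\frac{q_2}{\Delta}\big(\psi(\nu)-z\nu\big)\ \ge\ \bar\rho s+5q_2-\frac{q_2}{\Delta}F(z).$$

The first inequality is strict unless $y=5+\psi(\nu)/\Delta$. Both are equalities at $\pi^i$ if $z\in[z_{i-1},z_i]$. Hence the last expression equals $\phi(m,s)$, and $\pi^i$ is the unique minimizer if $z\in(z_{i-1},z_i)$. For large $\Delta$, recursion (3) therefore sends $(q_2z/\Delta,\,s)$ to $(q_2f(z)/\Delta,\,s')$ with $s'>s$.

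*The first step.* Put $\lambda_0=\Delta\mu(\pi^0)/q_2$, and let $\lambda\ge\lambda_0$. Since $\mu(\pi^0)\in[\Delta,3\Delta]$, we have $u=1/\lambda\le q_2/\Delta^2$. For $\pi\in\Pi$, the numbers $\delta_j=\omega(\pi)/q_j-\pi_j$ are nonnegative and satisfy

$$\sum_j\delta_j=\frac{\omega(\pi)}{\omega_0}-1,\qquad\mu(\pi)-\mu(\pi^0)=\sum_j\delta_j\big(\mu(\pi^0)-j\Delta\big).$$

Together with (A6), this gives

$$u\,|\mu(\pi)-\mu(\pi^0)|\le\frac{8}{\Delta}\big(\omega(\pi)-\omega_0\big).$$

For large $\Delta$, the portfolio $\pi^0$ thus attains both $\phi(u,0)$ and $\phi(-u,0)$. Consequently,

$$s_1=\omega_0>\frac{q_2}{4},\qquad m_1=u\,\mu(\pi^0)=\frac{q_2}{\Delta}\cdot\frac{\lambda_0}{\lambda}.$$

By induction, the recursion stays finite and $m_{N-1}=(q_2/\Delta)f^{N-2}(\lambda_0/\lambda)$ for all $N\ge2$. Lemma 1 now gives $\lambda_\infty\le\lambda_0$ and (6). $\square$
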